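# CONDITIONAL OPTIMALITY OF CUT ENUMERATION FOR THE MINIMUM MAXIMAL FLOW PROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract.** On a network with $m$ inner nodes, the minimum maximal flow problem can be solved by $2^m$ linear programs, one for each cut. We give two subexponential-time reductions which transfer any improvement of the base 2 to general satisfiability problems. First, satisfiability of a circuit with $n$ inputs and $k$ symmetric gates, of any depth and with a bound on parallel wires, reduces to acyclic networks with $n+3k+o(n+k)$ nodes and polynomial capacities. In particular, a subexponential algorithm for such networks would decode binary linear codes in subexponential time. Second, constraint optimization with $n$ variables and $o(n)$ constraints of arity at most $\frac1{100}\log n$ reduces to simple unit-capacity networks with $n+o(n)$ nodes. Unless that problem admits a base below 2, cut enumeration has the optimal base, even for deciding whether the optimal value is zero. The Exponential Time Hypothesis is not assumed.

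*Key words and phrases.* Minimum maximal flow, D.C. optimization, exact exponential algorithm, fine-grained reduction.

## 1. Introduction

Let $(V,s,t,E,\boldsymbol c)$ be a network with source $s$, sink $t$, $m$ further nodes and positive integer capacities. We suppose that no directed path leads from $t$ to $s$. With $A$ the incidence matrix of the $m$ inner nodes, the feasible flows form the polytope

$$X=\{\,\boldsymbol x\in\mathbb R^E\mid A\boldsymbol x=\boldsymbol 0,\ \boldsymbol 0\le\boldsymbol x\le\boldsymbol c\,\}.$$

The value $\boldsymbol{dx}$ of a flow is its net outflow at $s$. A flow $\boldsymbol x\in X$ is *maximal* if $\boldsymbol y\in X$ and $\boldsymbol y\ge\boldsymbol x$ imply $\boldsymbol y=\boldsymbol x$. Writing $X_M$ for the set of maximal flows, we study

$$(mmF)\qquad\left|\begin{array}{ll}\min&\boldsymbol{dx}\\ \text{s.t.}&\boldsymbol x\in X_M.\end{array}\right.$$

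The optimal value is the smallest throughput at which a network can get stuck when arc flows cannot be withdrawn. The problem is due to Shi-Yamamoto [14] and is related to the uncontrollable flows of Iri [9]. Global optimization algorithms were given by Gotoh-Thoai-Yamamoto [6], Shigeno-Takahashi-Yamamoto [15] and Yamamoto-Zenke [19]. The last paper notes the lack of theoretical evidence on the efficiency of such algorithms, and suspects that a primitive method may do better. One primitive method solves a linear program for each of the $2^m$ cuts. We ask whether any method can lower the base 2.

Related problems suggest that one can. Bases below 2 are known for maximum cut (Williams [17]) and for cuts with degree constraints (Kozma-Tan [11]). Minimum maximal matching, from which $(mmF)$ inherits its NP-hardness, has base at most $1.3160$ (Xiao-Nagamochi [18]). Moreover, subexponential algorithms for satisfiability of bounded width were announced in October 2026, refuting the Exponential Time Hypothesis and its strong form (see [10, 13]). From them Kundu-Panolan-Saurabh-Zehavi [12] derive a subexponential algorithm for minimum maximal matching.

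Our purpose is to show that similar progress on $(mmF)$ would reach much further. A *symmetric gate* outputs an arbitrary Boolean function of the number of ones on its input wires. Examples are AND, OR, parity and majority. We prove the following.

**(A)** Consider a circuit of any depth with $n$ inputs and $k$ symmetric gates, and put $N=n+k$. Suppose that each gate either has no parallel wires or has fan-in at most $N^{0.9}$. Its satisfiability reduces in time $2^{o(N)}$ to $(mmF)$ on acyclic networks with $n+3k+o(N)$ nodes and polynomial capacities (Corollary 4.3).

**(B)** Consider $k\le n$ functions of $n$ Boolean variables, each depending on at most $\frac1{100}\log n$ variables and taking integer values between $0$ and $\log n$. Minimizing their sum reduces in time $2^{o(n)}$ to deciding whether $(mmF)$ has value zero on simple unit-capacity networks with $n+2k+o(n)$ nodes (Theorem 5.2).

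When $k=o(n)$, both reductions preserve the base, and we know of no algorithm with base below 2 for either problem. The new satisfiability bounds do not supply one. They are $2^{O(L/\sqrt{\log L})}$ for constraints of total arity $L$ [10, Theorem 2.2], and $2^{O(\ell^2n\log\log n/\sqrt{\log n})}$ for clauses of width $\ell$ [12, Section 1.3]. In (B) the arity is logarithmic and $L$ can be almost of order $n\log n$. In (A), $L$ can be almost quadratic. Our proofs do not depend on these recent results.

Reductions preserving the base 2 are known for hitting set and set splitting, where only the elements are counted (Cygan et al. [3]). In a graph problem the nodes that test the constraints are counted too. For several classical graph problems, Belova et al. [2] show that tight reductions from satisfiability would imply new circuit lower bounds. We know of no earlier reduction from satisfiability to an unweighted graph problem that matches a $2^m$ enumeration with all nodes counted.

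The main difficulty is to test an arbitrary condition $f(y)=0$ on an integer $y$ with a constant number of nodes, although flow constraints are convex once the cut is fixed. We use the D.C. decomposition $f(y)=(f(y)+y^2)-y^2$. The convex parts of all conditions are measured by a small shared set of nodes. The concave parts add up to one quadratic form, which is carried by arcs between the variable nodes.

Several ingredients are classical. Convexification by a square is standard in D.C. optimization (Tuy [16]). The shared nodes adapt the network behind the Gale-Ryser theorem [5], and Lemma 4.1 is a form of exhaustive sampling [1]. Packing logarithmically many variables into one node appears, for other problems, in [4].

Section 2 describes $(mmF)$ by saturated cuts. Section 3 realizes a class of D.C. inequalities by networks. Sections 4 and 5 prove (A) and (B), and the last section discusses what remains open.

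Logarithms have base 2. The notation $O^*$ hides a polynomial in the input size, and $\tilde O$ hides a power of $\log n$. We write $\|\cdot\|$ for the Euclidean norm, $\boldsymbol 1$ for the vector of ones, and $z(Z)=\sum_{v\in Z}z_v$. A network is *simple* if it has no loops and no two arcs with the same tail and the same head. Arcs of capacity zero are omitted. Size parameters are assumed sufficiently large.

## 2. Saturated Cuts

A *cut* is a node set containing $s$ and not $t$. A flow *saturates* a node set $S$ if it uses every arc leaving $S$ to full capacity. The following fact is elementary.

**Theorem 2.1.** *The optimal value of $(mmF)$ is the least value of a feasible flow that saturates some cut. Hence $(mmF)$ can be solved in time $O^*(2^m)$.*

*Proof:* Let $\boldsymbol x$ be maximal. The nodes reachable from $s$ along unsaturated arcs do not include $t$, so they form a cut saturated by $\boldsymbol x$.

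Conversely, let $\boldsymbol x\in X$ saturate a cut. Choose $\boldsymbol y\in X$ with $\boldsymbol y\ge\boldsymbol x$ and largest coordinate sum. Then $\boldsymbol y$ is maximal. The vector $\boldsymbol y-\boldsymbol x$ decomposes into cycles, $s$-$t$-paths and $t$-$s$-paths. The saturated cut excludes $s$-$t$-paths, and the network has no $t$-$s$-path. Hence $\boldsymbol{dy}=\boldsymbol{dx}$.

It therefore suffices to solve one linear program per cut, and one more to find $\boldsymbol y$. □

A *pinned network* is a directed graph with integer capacities and two disjoint node sets $S_0$ and $T_0$. The remaining nodes are *free*. A 0-1 vector $\boldsymbol z$ on the free nodes defines

$$S(\boldsymbol z)=S_0\cup\{\,v\mid z_v=1\,\}.$$

The pinned network *accepts* $\boldsymbol z$ if some feasible circulation saturates $S(\boldsymbol z)$.

**Lemma 2.2.** *Let $H$ be a pinned network. Add nodes $s,t$, an arc $(s,v)$ for each $v\in S_0$, and an arc $(v,t)$ for each $v\in T_0$. Call these arcs pins.*

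*(i) Give the pins capacity 1. Then $(mmF)$ has optimal value zero if and only if $H$ accepts some vector.*

*(ii) Suppose that $H$ has an arc $(\omega,\alpha)$ of capacity $F$, with $\omega\in S_0$ and $\alpha\in T_0$, whose deletion makes $H$ acyclic. Replace it by arcs $(s,\alpha)$ and $(\omega,t)$ of capacity $F$, and give the pins capacity $F+1$. The resulting network is acyclic, and its optimal value is at most $F$ if and only if $H$ accepts some vector.*

*Proof:* No pin leaves $\{s\}\cup S(\boldsymbol z)$. A circulation saturating $S(\boldsymbol z)$ therefore gives a flow saturating this cut, of value $0$ in (i) and $F$ in (ii). Now apply Theorem 2.1, noting that flow values are nonnegative.

Conversely, let a flow of value $0$ in (i), or at most $F$ in (ii), saturate a cut $S$. In (i) the pins carry nothing. In (ii) every arc carries at most $F$, by acyclicity. In both cases no pin is saturated, so $S=\{s\}\cup S(\boldsymbol z)$ for some $\boldsymbol z$. This proves (i).

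In (ii) the arcs $(s,\alpha)$ and $(\omega,t)$ leave $S$, so they carry $F$. The pins then carry nothing, and restoring $(\omega,\alpha)$ gives the required circulation. □

## 3. D.C. Inequalities on Networks

### 3.1. Layered Systems

Let $U$ be a set of 0-1 variables, each assigned to a *layer* $\lambda(v)\in\{1,\dots,q\}$. Nonnegative integers $c_{uv}$, given for $\lambda(u)<\lambda(v)$, define

$$\Gamma(\boldsymbol z)=\sum_{\lambda(u)<\lambda(v)}(\lambda(v)-\lambda(u))\,c_{uv}\,z_u(1-z_v).\tag{3.1}$$

Let $P$ be a finite set of positive integers. A *term* $j$ consists of a nonnegative integer row $\boldsymbol a_j$, an interval $I_j=[\underline y_j,\overline y_j]$ of integers, and a function $\varphi_j:I_j\to\mathbb Z$. We require that the slopes $\varphi_j(y+1)-\varphi_j(y)$ belong to $P$ and be nondecreasing in $y$.

Given $k$ terms, an integer row $\boldsymbol w$ and an integer $\kappa$, the *layered system* is

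$$\left|\begin{array}{l}\boldsymbol z\in\{0,1\}^U,\qquad \boldsymbol a_j\boldsymbol z\in I_j\quad(j=1,\dots,k),\\[2pt] \Gamma(\boldsymbol z)+\sum_j\varphi_j(\boldsymbol a_j\boldsymbol z)+\boldsymbol{wz}\le\kappa.\end{array}\right.\tag{3.2}$$

A term with a one-point interval and $\varphi_j=0$ imposes a linear equation.

**Theorem 3.1.** *For every layered system there are an integer $F$ and a family of at most $F^{q+1+|P|}$ pinned networks, with free nodes $U$, such that $\boldsymbol z$ solves (3.2) if and only if some member accepts $\boldsymbol z$.*

*Each member has $|U|+2k+2q+4+|P|$ nodes and capacities at most $F$, and satisfies the hypothesis of Lemma 2.2 (ii). The number $F$ is polynomially bounded in $|U|$, $k$, $q$ and the numbers $a_{jv}$, $c_{uv}$, $|w_v|$. The family can be listed in time $O^*(F^{q+1+|P|})$.*

### 3.2. Construction

Intersect each $I_j$ with $[0,\boldsymbol a_j\boldsymbol 1]$. If an interval becomes empty, take the empty family. By changing $\kappa$ we may assume $\varphi_j(\underline y_j)=0$.

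The nodes are divided into stages $0,\dots,q+1$. Stage $i$ has an entry $\alpha_i\in T_0$ and an exit $\omega_i\in S_0$. In addition:

- stage $0$ has a node $g_j\in S_0$ for each term;
- stage $i$, for $1\le i\le q$, has the free nodes of layer $i$;
- stage $q+1$ has a node $h_j\in T_0$ for each term and a node $\pi_\rho\in T_0$ for each $\rho\in P$.

We first define the *cross arcs*. They are the arcs $(u,v)$ of capacity $c_{uv}$, the arcs $(g_j,v)$ and $(v,h_j)$ of capacity $a_{jv}$, and at most one correction arc for each $v\in U$. To define the last, put

$$w'_v=w_v-(q+1-2\lambda(v))\sum_ja_{jv}.$$

The correction arc has capacity $|w'_v|$. It is $(v,\alpha_{\lambda(v)+1})$ if $w'_v>0$, and $(\omega_{\lambda(v)-1},v)$ if $w'_v<0$.

For $0\le i\le q$, let $\Lambda_i(\boldsymbol z)$ be the total capacity of the cross arcs that leave $S(\boldsymbol z)$ and go from a stage at most $i$ to a stage greater than $i$. In $\sum_i\Lambda_i$, each cross arc leaving $S(\boldsymbol z)$ is counted once for each stage boundary it crosses.

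The arcs $(u,v)$ thus contribute $\Gamma(\boldsymbol z)$. The arcs $(g_j,v)$ and $(v,h_j)$ contribute $\lambda(v)a_{jv}(1-z_v)$ and $(q+1-\lambda(v))a_{jv}z_v$. The correction arc contributes $w'_vz_v$ plus a constant. Hence, for a known integer $w_0$,

$$\sum_{i=0}^q\Lambda_i(\boldsymbol z)=\Gamma(\boldsymbol z)+\boldsymbol{wz}+w_0.\tag{3.3}$$

Let $F$ be one more than the total capacity of the cross arcs. The family has one member for each choice of integers $D_0,\dots,D_q$ and $K_\rho$ $(\rho\in P)$ in $[0,F-1]$ with

$$\sum_iD_i+\sum_{\rho\in P}\rho K_\rho\le\kappa+w_0.\tag{3.4}$$

Besides the cross arcs, this member has the following arcs.

| Arc | Capacity |
|---|---|
| $(\alpha_i,\omega_i)$ for $0\le i\le q+1$ | $F$ |
| $(\omega_i,\alpha_{i+1})$ for $0\le i\le q$ | $F-D_i$ |
| the return arc $(\omega_{q+1},\alpha_0)$ | $F$ |
| $(\alpha_{\lambda(v)},v)$ and $(v,\omega_{\lambda(v)})$ | total capacity of the cross arcs at $v$ |
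| $(\alpha_0,g_j)$ | $\boldsymbol a_j\boldsymbol 1-\underline y_j$ |
| $(h_j,\omega_{q+1})$ | $\underline y_j$ |
| $(h_j,\pi_\rho)$ | number of unit steps of $\varphi_j$ with slope $\rho$ |
| $(\pi_\rho,\omega_{q+1})$ | $K_\rho$ |

The first three rows form a cycle, which we call the *backbone*. Among the arcs in the table, exactly those in the second and third rows leave $S(\boldsymbol z)$.

Order the nodes by stages, with $\alpha_i$ first and $\omega_i$ last in stage $i$, and with the $h_j$ before the $\pi_\rho$. Every arc except the return arc then goes forward.

### 3.3. Correctness

*Proof of Theorem 3.1:* The size bounds and the acyclicity condition follow from the construction. It remains to prove the equivalence.

(soundness) Let a circulation in some member saturate $S(\boldsymbol z)$. The node $g_j$ sends at least $\boldsymbol a_j(\boldsymbol 1-\boldsymbol z)$ and receives at most $\boldsymbol a_j\boldsymbol 1-\underline y_j$. The node $h_j$ receives at least $\boldsymbol a_j\boldsymbol z$ and can send at most $\overline y_j$. Hence $\boldsymbol a_j\boldsymbol z\in I_j$.

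Charge $\rho$ for each unit entering $\pi_\rho$. The node $h_j$ sends at least $\boldsymbol a_j\boldsymbol z-\underline y_j$ units to these nodes. The cheapest way to do so uses the smallest slopes first, and by convexity it costs $\varphi_j(\boldsymbol a_j\boldsymbol z)$. Therefore

$$\sum_j\varphi_j(\boldsymbol a_j\boldsymbol z)\le\sum_\rho\rho K_\rho.\tag{3.5}$$

Only the return arc enters the union of stages $0,\dots,i$, and at least $F-D_i+\Lambda_i(\boldsymbol z)$ units leave this union. Hence $\Lambda_i(\boldsymbol z)\le D_i$. Together with (3.3), (3.4) and (3.5), this gives the inequality in (3.2).

(completeness) Let $\boldsymbol z$ solve (3.2). Saturate the cross arcs leaving $S(\boldsymbol z)$, and leave the other cross arcs empty.

A free node with $z_v=1$ then has only outflow, which we supply from $\alpha_{\lambda(v)}$. A free node with $z_v=0$ has only inflow, which we pass to $\omega_{\lambda(v)}$. Supply $g_j$ from $\alpha_0$, which is possible because $\boldsymbol a_j\boldsymbol z\ge\underline y_j$.

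The node $h_j$ receives $\boldsymbol a_j\boldsymbol z$ units. Send $\underline y_j$ of them directly to $\omega_{q+1}$. For each unit step of $\varphi_j$ between $\underline y_j$ and $\boldsymbol a_j\boldsymbol z$, send one unit to $\omega_{q+1}$ through the node $\pi_\rho$ of its slope.

Let $K_\rho$ be the resulting flow through $\pi_\rho$, and let $D_i=\Lambda_i(\boldsymbol z)$. These numbers are less than $F$, and (3.5) holds with equality. Thus (3.4) follows from (3.2) and (3.3).

The flow defined so far consists of fewer than $F$ unit paths. Each joins a backbone node to a later one and contains exactly one cross arc. Send $F$ units around the backbone, and for each path remove one unit from the backbone segment between its ends.

The result is a nonnegative circulation. It carries $F-D_i$ on $(\omega_i,\alpha_{i+1})$, at most $F$ on $(\alpha_i,\omega_i)$, and $F$ on the return arc. It is therefore feasible and saturates $S(\boldsymbol z)$. □

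## 4. Reduction to Acyclic Networks

Fix constants $0<\eta<1$ and $C>0$, and put $N=n+k$. We consider

$$(QP)\qquad\left|\begin{array}{ll}\min&\Phi(\boldsymbol z)=Q(\boldsymbol z)+\sum_{j=1}^kf_j(\boldsymbol a_j\boldsymbol z)\\ \text{s.t.}&\boldsymbol z\in\{0,1\}^n.\end{array}\right.$$

Here $Q$ is a polynomial of degree at most two, with integer coefficients of absolute value at most $N^C$. Each $\boldsymbol a_j$ is a nonnegative integer row with $\|\boldsymbol a_j\|\le N^{1-\eta}$. Each $f_j:\mathbb Z\to\{0,1\}$ is given by an arbitrary table on $[0,\boldsymbol a_j\boldsymbol 1]$ and is zero elsewhere.

Theorem 3.1 is useful only when there are few slopes and few layers. The next lemma limits the slopes by confining every $\boldsymbol a_j\boldsymbol z$ to a short interval. Put $\tau=\lceil N^{\eta/3}\rceil$ and $B=\lceil N^{1-\eta/2}\rceil$.

**Lemma 4.1.** *For every $\boldsymbol z\in\{0,1\}^n$ there is a set $Z$ of at most $2n/\tau$ variables such that*

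$$\Bigl|\boldsymbol a_j\boldsymbol z-\tau\sum_{v\in Z}a_{jv}\Bigr|\le B\qquad(j=1,\dots,k).$$

*Proof:* See Appendix. □

**Theorem 4.2.** *Given $(QP)$ and an integer $\kappa$, one can list in time $2^{o(N)}$ acyclic networks, each with a threshold, having $n+2k+o(N)$ nodes and capacities polynomial in $N$. The minimum of $(QP)$ is at most $\kappa$ if and only if, for some listed network, the optimal value of $(mmF)$ is at most its threshold.*

*Proof:* (intervals) Enumerate all sets $Z$ of at most $2n/\tau$ variables. There are at most $(n+1)^{2n/\tau}=2^{o(N)}$ of them. Given $Z$, let $I_j$ be the interval with center $\tau\sum_{v\in Z}a_{jv}$ and radius $B$.

(D.C. decomposition) On $I_j$ define

$$\varphi_j(y)=f_j(y)+(y-\underline y_j+1)^2.$$

The second differences of $f_j$ are at least $-2$, and those of the square equal $2$. Hence $\varphi_j$ is convex, and its slopes lie in $\{1,\dots,4B+2\}$. Whenever $\boldsymbol a_j\boldsymbol z\in I_j$ for all $j$, we have

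$$\Phi(\boldsymbol z)=\sum_j\varphi_j(\boldsymbol a_j\boldsymbol z)+Q'(\boldsymbol z),\qquad Q'(\boldsymbol z)=Q(\boldsymbol z)-\sum_j(\boldsymbol a_j\boldsymbol z-\underline y_j+1)^2.$$

(layers) Let $q=\lceil\sqrt n\rceil$. Add dummy variables and arrange all variables in a $q\times q$ array, whose rows are the layers. Enumerate the row sums and column sums of $\boldsymbol z$. There are at most $(q+1)^{2q}$ choices. Fix one, and consider only vectors with these sums.

Replace each $z_v^2$ in $Q'$ by $z_v$. If $u\ne v$ lie in the same row, and the column of $v$ has sum $\sigma$, then

$$z_uz_v=\sigma z_u-\sum_{v'}z_uz_{v'},$$

where $v'$ runs over the other entries of that column. These entries lie outside the row of $u$. This substitution therefore removes all products within a layer.

The sum of all products between different layers is determined by the row sums. So we may subtract a common integer from their coefficients and compensate in the constant term. This makes all these coefficients nonpositive. Using $-z_uz_v=z_u(1-z_v)-z_u$, we obtain

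$$Q'(\boldsymbol z)=R(\boldsymbol z)+\sum_{\lambda(u)<\lambda(v)}\beta_{uv}z_u(1-z_v),$$

where $R$ is affine and $\beta_{uv}\ge0$. All coefficients are integers of magnitude polynomial in $N$.

(rounding) Put $M=q^5$ and $c_{uv}=\lceil M\beta_{uv}/(\lambda(v)-\lambda(u))\rceil$. There are fewer than $q^4$ pairs, and each contributes an error less than $q$ to (3.1). Thus

$$0\le\Gamma(\boldsymbol z)-M\sum\beta_{uv}z_u(1-z_v)\le M-1.$$

Consider a vector with the prescribed sums and with $\boldsymbol a_j\boldsymbol z\in I_j$ for all $j$. Since $\Phi$ is integer valued, $\Phi(\boldsymbol z)\le\kappa$ is equivalent to

$$\Gamma(\boldsymbol z)+\sum_jM\varphi_j(\boldsymbol a_j\boldsymbol z)+MR(\boldsymbol z)\le M\kappa+M-1.$$

This inequality, the $k$ interval conditions and the $2q$ prescribed sums form a layered system with $P=\{M,2M,\dots,(4B+2)M\}$. Every solution of such a system has $\Phi(\boldsymbol z)\le\kappa$. By Lemma 4.1, every $\boldsymbol z$ with $\Phi(\boldsymbol z)\le\kappa$ solves one of the systems.

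Apply Theorem 3.1 and Lemma 2.2 (ii) to each system. Here $F$ is polynomial in $N$, and $q+|P|=O(N^{1-\eta/2})$. Each system therefore gives $2^{o(N)}$ networks, each with

$$q^2+2(k+2q)+2q+6+|P|=n+2k+o(N)$$

nodes. □

**Corollary 4.3.** *Let a circuit have $n$ inputs and $k$ symmetric gates, and put $N=n+k$. Suppose that each gate either has no parallel wires or has fan-in at most $N^{0.9}$. Its satisfiability reduces in time $2^{o(N)}$ to $(mmF)$ on acyclic networks with $n+3k+o(N)$ nodes and polynomial capacities.*

*Proof:* Take a variable for each input and each gate. For gate $j$, let $\boldsymbol a_j\boldsymbol z$ be twice the sum over its input wires plus its own variable. This integer determines both the sum and the variable. Let $f_j$ be zero exactly when the two agree with the function of the gate.

Put $Q=1-z_{\rm out}$, where $z_{\rm out}$ is the variable of the output gate. The circuit is satisfiable if and only if $\min\Phi\le0$. Since $\|\boldsymbol a_j\|\le2N^{0.9}+1$, Theorem 4.2 applies with $\eta=0.05$, $n+k$ variables and $k$ functions. □

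**Corollary 4.4.** *Let $b>1$. Suppose that $(mmF)$ on acyclic networks, with capacities written in unary, can be solved in time $O^*(b^m)$. Then*

*(i) satisfiability of the circuits in Corollary 4.3 with $k=o(n)$ can be decided in time $b^{n+o(n)}$;*

*(ii) syndrome decoding of binary linear codes of length $n$ can be solved in time $b^{3n+o(n)}$.*

*Proof:* Part (i) follows from Corollary 4.3. In (ii) we must decide whether at most $n$ given parity equations have a solution of at most a given weight. Each equation, and the weight bound, is a condition $f_j(\boldsymbol a_j\boldsymbol z)=0$ with a 0-1 row $\boldsymbol a_j$. Apply Theorem 4.2 with $Q=0$, $\kappa=0$ and $\eta=1/2$. □

## 5. Reduction to Unit Capacities

Replacing an arc by parallel unit paths would cost too many nodes. We remove the large coefficients from the layered system instead.

Index a block of $p^2$ variables by the affine plane over $\mathbb F_p$, where $p$ is prime. Fix $r+1\le p+1$ directions of lines. For a point $v$ and an integer $0\le a\le r$, take the lines through $v$ in the first $a+1$ directions. Let $Z(v,a)$ be the set of points of the block lying on none of them.

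**Lemma 5.1.** *Suppose that the sums of $\boldsymbol z$ on all lines in the $r+1$ directions are prescribed. Then*

$$z(Z(v,a))=az_v+\gamma,$$

*where the integer $\gamma=O(p^2)$ depends only on $v$, $a$ and the prescribed sums.*

*Proof:* The $a+1$ lines meet only in $v$. The sum over their union is therefore the total of their line sums minus $az_v$. The sum over the block is known, because the lines in one direction partition it. Subtract the first sum from the second. □

**Theorem 5.2.** *Let $f_1,\dots,f_k$, with $k\le n$, be functions on $\{0,1\}^n$ given by tables. Suppose that each depends on at most $\frac1{100}\log n$ variables and takes integer values in $[0,\log n]$. Given an integer $\kappa$, one can list in time $2^{o(n)}$ simple unit-capacity networks with at most $n+2k+o(n)$ nodes, such that $\min\sum_jf_j\le\kappa$ if and only if $(mmF)$ has optimal value zero on one of them.*

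*Proof:* Put $\theta=n^{1/100}$.

(layers) At most $n/\log n$ variables occur in more than $\log^2n$ functions. Enumerate their values and substitute them.

Call two remaining variables neighbors if they occur in a common function. Each variable has at most $\log^3n$ neighbors. Greedy coloring gives $q=O(\log^6n)$ layers such that variables at distance one or two lie in different layers. In particular, the variables of any one function lie in distinct layers, and so do the neighbors of any one variable.

(D.C. decomposition) If $f_j$ has variables $v_0,\dots,v_{\ell-1}$, put $\boldsymbol a_j\boldsymbol z=\sum_i2^iz_{v_i}$. This identifies their assignments with $I_j=[0,2^\ell-1]$, where $2^\ell\le\theta$.

Let $M=1+\lceil\log n+q\log^2n\rceil$. Expand $M(\boldsymbol a_j\boldsymbol z)^2$ as a multilinear polynomial. Round the coefficient of each product $z_uz_v$ up to a multiple of $|\lambda(u)-\lambda(v)|$, and call the result $Q_j$. Define $\varphi_j$ on $I_j$ by

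$$\varphi_j(\boldsymbol a_j\boldsymbol z)=f_j(\boldsymbol z)+Q_j(\boldsymbol z).$$

The rounding adds at most $q\log^2n$, so $0\le\varphi_j(y)-My^2<M$. Consequently

$$2My<\varphi_j(y+1)-\varphi_j(y)<2M(y+1).$$

The slopes are thus positive and increasing, and they lie in a common set $P$ of size $\tilde O(\theta)$.

Using $-z_uz_v=z_u(1-z_v)-z_u$ and the divisibility of the rounded coefficients, we can write

$$\sum_jf_j(\boldsymbol z)=\Gamma(\boldsymbol z)+\sum_j\varphi_j(\boldsymbol a_j\boldsymbol z)+\boldsymbol{wz}.\tag{5.1}$$

Here $c_{uv}$ is nonzero only for neighbors. All $a_{jv}$, $c_{uv}$ and $|w_v|$ are bounded by an integer $r=\tilde O(\theta^2)$.

(0-1 coefficients) Choose a prime $p$ in $[\theta^3,2\theta^3]$, so that $p\ge r$. Add at most $qp^2=o(n)$ dummy variables and divide every layer into blocks of size $p^2$. Fix $r+1$ directions in each block.

There are $\tilde O(n/\theta)$ lines in these directions. Enumerate their sums, in $2^{o(n)}$ ways. For each choice, impose the sums as additional terms with one-point intervals, and make the following two replacements.

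First, replace each original row $\boldsymbol a_j$ by the sum of the indicator rows of the sets $Z(v,a_{jv})$ with $a_{jv}>0$. These sets lie in distinct layers, so the new row is a 0-1 row. By Lemma 5.1 its value differs from $\boldsymbol a_j\boldsymbol z$ by a known constant. Translate $I_j$ and $\varphi_j$ accordingly.

Second, replace each coefficient $c_{uv}>0$ by coefficients equal to 1 on the pairs $(u,v')$ with $v'\in Z(v,c_{uv})$. For fixed $u$ these sets lie in distinct layers, so no pair is used twice. We have $\lambda(v')=\lambda(v)$, and Lemma 5.1 gives

$$\sum_{v'\in Z(v,c_{uv})}z_u(1-z_{v'})=c_{uv}z_u(1-z_v)+\gamma'z_u$$

with a known integer $\gamma'=O(p^2)$. So $\Gamma$ changes by a linear function, which we offset in $\boldsymbol w$.

Identity (5.1) still holds for vectors with the prescribed line sums. We thus have $2^{o(n)}$ layered systems in which all $a_{jv}$ and $c_{uv}$ are 0 or 1. One of them is solvable if and only if $\min\sum_jf_j\le\kappa$.

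Before the replacements, each variable occurred in $\tilde O(1)$ original rows and pairs. Each occurrence is spread only within its own block. Hence each variable now occurs in $\tilde O(\theta^6)$ rows and pairs, each row has $\tilde O(\theta^6)$ ones, and $|w_v|=\tilde O(\theta^6)$.

(networks) Apply Theorem 3.1. We have $F=\tilde O(n\theta^6)$, so each system gives $2^{\tilde O(\theta)}$ pinned networks with at most $n+2k+o(n)$ nodes.

Call the nodes $\alpha_i$, $\omega_i$ and $\pi_\rho$ *control nodes*, and the others *ordinary*. There are $\tilde O(\theta)$ control nodes. By Subsection 3.2, the networks are simple, and every arc between ordinary nodes has capacity 1. The total capacity at an ordinary node is $\tilde O(\theta^6)$.

(control nodes) Put $J=\lceil n^{0.6}\rceil$. Replace each control node by a complete directed graph on $J$ copies, with unit capacities. Put the copies in the same set, $S_0$ or $T_0$, as the original. This adds $o(n)$ nodes. Replace the arcs at control nodes as follows.

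- An arc of capacity $c$ whose other end is ordinary has $c\le J$. It becomes $c$ unit arcs incident with distinct copies. Over all such arcs, the copies of a control node are used in cyclic order.
- An arc of capacity $c$ between two control nodes has $c\le F\le J^2$. It becomes $c$ unit arcs taken from $\lceil c/J\rceil$ disjoint perfect matchings between the two sets of copies.

The new network is simple and has unit capacities. Outside its complete graph, each copy meets $\tilde O(n\theta^7/J)=\tilde O(n^{0.47})\le J/2$ arcs.

We claim that the accepted vectors are unchanged. Contracting the copies turns a saturating circulation of the new network into one of the old network.

Conversely, divide the flow on each old arc equally among its unit arcs. The copies of a control node then have excesses $e_1,\dots,e_J$, with sum zero and $|e_i|\le J/2$. Send $\max\{e_i-e_{i'},0\}/J\le1$ from copy $i$ to copy $i'$. The net amount sent by copy $i$ is

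$$\sum_{i'}(e_i-e_{i'})/J=e_i,$$

so conservation is restored. No arc inside a complete graph leaves $S(\boldsymbol z)$, which proves the claim.

Lemma 2.2 (i) completes the proof. □

By integrality of circulations, the question asked of these networks is purely combinatorial: can one delete arc-disjoint directed cycles so that no $s$-$t$-path remains?

**Corollary 5.3.** *Let $b>1$. Suppose that, on simple unit-capacity networks, the optimal value of $(mmF)$ can be approximated within some finite factor in time $O^*(b^m)$. Then the minimization problem of Theorem 5.2 with $k=o(n)$ can be solved in time $b^{n+o(n)}$. The same holds for MAX-$\ell$-SAT with $o(n\log n)$ clauses, for every fixed $\ell$.*

*Proof:* An approximation within a finite factor decides whether the optimal value is zero. Apply Theorem 5.2 for each of the polynomially many possible values of $\kappa$.

For MAX-$\ell$-SAT, divide the clauses into $o(n)$ groups of at most $\lfloor\log n/(100\ell)\rfloor$ clauses. Let $f_j$ count the violated clauses in group $j$. □

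**Remark 5.4.** For fixed $\ell$ and $\delta>0$, the sparsification lemma [8] writes an $\ell$-CNF formula, in time $O^*(2^{\delta n})$, as a disjunction of at most $2^{\delta n}$ such formulas with $O(n)$ clauses each. An algorithm as in Corollary 5.3 with $b<2$ would therefore by itself refute the Strong Exponential Time Hypothesis. It would also handle the denser problems of that corollary, which the bounds quoted in Section 1 do not cover.

## 6. Conclusion and Further Works

Cut enumeration solves $(mmF)$ in time $O^*(2^m)$. No algorithm, whether based on D.C. optimization or not, can lower this base unless the same is possible for the problems in Corollaries 4.4 (i) and 5.3. In this conditional, worst-case sense, the expectation of [19] about primitive methods is justified. Moreover, $(mmF)$ on acyclic networks with polynomial capacities has no subexponential algorithm unless decoding of linear codes has one.

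The reductions are unconditional, but the lower bounds rest on the hardness of these source problems. We have not derived them from the hypothesis that CNF satisfiability with arbitrarily many clauses requires base 2, which is reported to remain open [13]. The obstacle is that the two nodes of a term in our construction test only logarithmically many unrelated clauses.

A second question concerns networks that are simple, acyclic and of unit capacity at the same time. Theorem 4.2 uses larger capacities and Theorem 5.2 uses cycles, so neither applies to that class.

## Appendix

**Proof of Lemma 4.1.** Put each variable with $z_v=1$ into $Z$ independently with probability $1/\tau$. By Markov's inequality, $|Z|>2n/\tau$ has probability at most $1/2$.

The sum $\tau\sum_{v\in Z}a_{jv}$ has mean $\boldsymbol a_j\boldsymbol z$, and its independent summands lie in the intervals $[0,\tau a_{jv}]$. For $\boldsymbol a_j\ne\boldsymbol 0$, Hoeffding's inequality [7] bounds the probability of a deviation greater than $B$ by

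$$2\exp\left(-\frac{2B^2}{\tau^2\|\boldsymbol a_j\|^2}\right)\le2\exp\left(-\tfrac12N^{\eta/3}\right).$$

For large $N$ these probabilities add up to less than $1/2$ over all $j$. Hence some $Z$ has all the required properties. □
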